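# The Limits of Recruiting the Smaller Side: Exact Competition Complexity under $r$-Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a double auction with $m$ i.i.d. buyers and $n\le m$ i.i.d. sellers whose distributions satisfy $r$-dominance: $1-F_B(x)\ge r(1-F_S(x))$ for all $x$. Cai et al. (2026) studied how many additional sellers a prior-independent, dominant-strategy, individually rational and weakly budget-balanced mechanism needs in order to match the first-best gains from trade of the original market. In the worst case over $m\ge n$, they placed this number between $\max(2,\lceil 1/r\rceil-1)$ and $\lceil 1/r\rceil+1$.

We prove that it equals $\max(2,\lceil 1/r\rceil)$ for every $r\in(0,1]$. The lower bound covers randomized mechanisms. The upper bound uses a new deterministic mechanism that executes every trade of Seller Trade Reduction and sometimes one more. Seller Trade Reduction itself needs exactly $\lceil 1/r\rceil+1$ sellers, so it is optimal only at $r=1$.

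We also study balanced markets ($m=n$) of a fixed size. For every $n\ge 1/r$, recruiting only sellers takes $\Omega(1/r)$ of them, even for dominant-strategy mechanisms that know the prior. If both sides are recruited, prior-independent mechanisms need $\Theta(1+\min\{n^{4/5}r^{-1/5},\,n^{-1/2}r^{-3/2}\})$ traders per side, for all $n$ and $r$.

## 1 Introduction

A market in which both buyers and sellers have private information generally cannot be efficient, truthful and voluntary without a subsidy [MS83]. Following Bulow and Klemperer [BK96], one can measure the resulting loss in participants. The *competition complexity* of a market is the number of traders that must be added before a prior-independent mechanism recovers the first-best gains from trade (GFT) of the original market.

Babaioff, Goldner and Gonczarowski [BGG20] brought this question to double auctions. They analyzed Seller Trade Reduction (STR) and Buyer Trade Reduction (BTR), two variants of McAfee's mechanism [McA92]. Cai, Liaw, Mehta and Zhao [CLMZ24] showed that a constant number of recruits on each side is enough when values stochastically dominate costs. Cai, Gupta, Jiang, Liaw, Mehta, Velegkas, Wang and Zhao [CGJ+26] then found the sharp form of this result: two recruits on the smaller side always suffice, and one does not.

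The same paper considers a weaker assumption, $r$-dominance, under which a buyer is at least $r$ times as likely as a seller to lie above any given price. Here its bounds do not meet. STR succeeds with $\lceil 1/r\rceil+1$ additional sellers, while the lower bound is $\max(2,\lceil 1/r\rceil-1)$. For recruitment on both sides, it gives an $\Omega(1/r)$ lower bound at one market size. We determine how far these bounds can be improved.

### 1.1 Our Results

Call a mechanism *admissible* if it is dominant-strategy incentive compatible (DSIC), individually rational (IR) and weakly budget-balanced (WBB). It may be randomized. We write $F_B\succeq_r F_S$ for $r$-dominance, where always $r\in(0,1]$. With $m$ buyers and $k$ sellers, $\mathrm{OPT}(m,k)$ is the expected first-best GFT and $\mathrm{GFT}_M(m,k)$ is the expected GFT of $M$. The number of recruits $c$ is a positive integer.

Our upper bound uses a mechanism that we call *Fallback Trade Reduction* (FTR).

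**Theorem 1.1 (Upper Bound).** *FTR is deterministic, prior-independent and admissible. If $m\ge n\ge1$, $F_B\succeq_r F_S$ and $c=\max(2,\lceil 1/r\rceil)$, then*
$$\mathrm{GFT}_{\mathrm{FTR}}(m,n+c)\ge \mathrm{OPT}(m,n).$$

**Theorem 1.2 (Lower Bound).** *Let $c\ge1$ and $\delta>0$, and let $M$ be a prior-independent admissible mechanism for one buyer and $1+c$ sellers. There are finitely supported distributions $F_B\succeq_r F_S$ on $[0,1]$ with $\mathrm{OPT}(1,1)>0$ and*
$$\mathrm{GFT}_M(1,1+c)\le (rc+\delta)\,\mathrm{OPT}(1,1).$$

Theorem 1.2 rules out $c<1/r$, and [CGJ+26, Theorem 1.2] rules out $c=1$. Hence **the competition complexity of recruiting sellers, in the worst case over $m\ge n$, is exactly $\max(2,\lceil 1/r\rceil)$**. In particular, the two-seller guarantee of [CGJ+26] can be extended from $r=1$ to all $r\ge 1/2$, and no further. STR does not achieve this.

**Theorem 1.3 (STR Needs $\lceil 1/r\rceil+1$ Sellers).** *If $c\le\lceil 1/r\rceil$, then for all sufficiently large $n$ there are $F_B\succeq_r F_S$ with $\mathrm{GFT}_{\mathrm{STR}}(n,n+c)<\mathrm{OPT}(n,n)$.*

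**Markets of a fixed size.** Theorem 1.2 uses a small market and an unknown prior. The order $1/r$ depends on neither.

**Theorem 1.4 (Large Markets with a Known Prior).** *Let $n\ge 1/r$ and $1\le c<10^{-4}/r$. There are three-point distributions $F_B\succeq_r F_S$ on which every admissible mechanism $M$, even one designed for them, has $\mathrm{GFT}_M(n,n+c)<\mathrm{OPT}(n,n)$.*

Recruiting on both sides behaves differently. Let $c_2(n,r)$ be the least $c\ge1$ for which some prior-independent admissible $M$ has $\mathrm{GFT}_M(n+c,n+c)\ge\mathrm{OPT}(n,n)$ whenever $F_B\succeq_r F_S$.

**Theorem 1.5 (Two-Sided Recruitment).** *For all $n\ge1$ and $r\in(0,1]$, with absolute implied constants,*
$$c_2(n,r)=\Theta\Big(1+\min\big\{n^{4/5}r^{-1/5},\ n^{-1/2}r^{-3/2}\big\}\Big).$$

As $r\to0$, the two-sided $\Omega(1/r)$ bound of [CGJ+26] therefore holds in a balanced market precisely when $n=\Theta(1/r)$. In bilateral trade, access to both sides lowers the requirement from about $1/r$ to $\Theta(r^{-1/5})$.

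| Setting | Recruits | [CGJ+26] | This work |
|---|---|---|---|
| Worst case over $m\ge n$ | Sellers | $\max(2,\lceil 1/r\rceil-1)$ to $\lceil 1/r\rceil+1$ | $\max(2,\lceil 1/r\rceil)$ |
| Same, STR only | Sellers | Same range | $\lceil 1/r\rceil+1$ |
| Each $m=n\ge1/r$ | Sellers | $O(1/r)$ | $\Theta(1/r)$ |
| Each $m=n$ | Both sides | $O(1/r)$, and $\Omega(1/r)$ at $n=\lceil 2/(5r)\rceil$ | $\Theta(1+\min\{n^{4/5}r^{-1/5},n^{-1/2}r^{-3/2}\})$ |

*Table 1: Recruits needed by prior-independent admissible mechanisms under $r$-dominance.*

### 1.2 Proof Overview

**Upper bound.** STR proposes the lowest losing cost as the price, and cancels a trade if any efficient buyer rejects it. In the instance of Theorem 1.3 this happens almost always, because many buyers reject. FTR makes a second proposal, the highest losing bid, when *at least two* efficient buyers reject. One buyer cannot cause this switch from a profile where everyone accepts, and this keeps the budget balanced.

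A cancellation now requires two counts of traders to agree exactly. We bound the probability of such a coincidence within the threshold-by-threshold decomposition of [CGJ+26].

**Lower bound.** The hard instance of [CGJ+26] has a rare cheap seller and places the other sellers at cost $1$. The buyer ties with them with probability about $r$, and wins the tie. We spread this atom into a cluster, so that a buyer in the cluster is its lowest member with probability about $1/(c+1)$.

To serve such a buyer, a mechanism must guess how far below the other sellers to set its price. We show that an admissible mechanism can hedge over only a limited number of scales, and we choose the scales of the cluster at random so that the guess almost always fails. The ratio drops from $r(c+1)$ to $rc$.

### 1.3 Related Work

**Competition complexity.** The closest work is [CGJ+26], and we know of no later improvement of its $r$-dominance bounds. We use its decomposition into recruitment gain and reduction loss, and its weighting of ranks. Lemma 4.1 is a quantitative form of its Lemma 4.1 and starts from the same comparison of utilities. Our two-point and thinned instances are variants of those in [BGG20, CGJ+26]. For recent results in one-sided multi-unit auctions, see [BFL26].

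**Double auctions and approximation.** McAfee [McA92] proposes a price between the highest losing bid and the lowest losing cost. BTR and STR use the two endpoints, and FTR chooses between them using the winners' reports. Segal-Halevi, Hassidim and Aumann [SHA16] modify trade reduction for a different purpose, strong budget balance. Without recruitment, the best prior-dependent Bayesian mechanism guarantees half of the first-best GFT [LQRW26, BLWZ26].

**Hiding cardinal information.** Random gaps of rapidly growing size are a known way to make numerical values no more useful than their order; see Gravin, Sun and Tang [GST23]. Section 4.2 applies this idea.

### 1.4 Paper Organization

Section 2 gives the model. Section 3 proves Theorem 1.1, Section 4 proves Theorems 1.2 and 1.3, and Section 5 proves Theorems 1.4 and 1.5. The appendices contain the binomial estimates.

## 2 Model and Preliminaries

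There are $m$ unit-demand buyers with values drawn from $F_B$ and $k$ unit-supply sellers with costs drawn from $F_S$, all independent. The distributions are arbitrary distributions on $\mathbb R$. We write $F_B\succeq_r F_S$ if $1-F_B(x)\ge r(1-F_S(x))$ for all $x$.

Sort the values as $b^{(1)}\ge\dots\ge b^{(m)}$ and the costs as $s^{(1)}\le\dots\le s^{(k)}$, with $b^{(m+1)}=-\infty$ and $s^{(k+1)}=+\infty$. *Pair $i$* consists of the $i$-th buyer and the $i$-th seller. The first best trades pair $i$ when $b^{(i)}\ge s^{(i)}$. STR trades it when $b^{(i)}\ge s^{(i+1)}$, and BTR trades it when $b^{(i+1)}\ge s^{(i)}$. STR and BTR are admissible [BGG20].

### 2.1 Mechanisms and Incentives

We use the model of [CGJ+26]. A mechanism assigns each agent a trade probability and an expected payment, and the trade probabilities on the two sides have equal sums. DSIC, IR and WBB must hold at every profile, in expectation over the mechanism's coins. We write $\mathrm{gft}$ for the expected GFT at one profile.

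In an admissible mechanism, utilities are nonnegative and sum to at most $\mathrm{gft}$. Randomly relabeling the agents on each side preserves admissibility and expected GFT. In lower bounds we therefore assume that the mechanism is symmetric.

### 2.2 Counting at a Threshold

A pair $(b,s)$ *spans* $x$ if $s\le x<b$. Suppose a mechanism trades only pairs with $b\ge s$, and let $T_x$ count its traded pairs that span $x$. By Tonelli's theorem, its expected GFT is $\int\mathbb E[T_x]\,dx$. The same holds for the first best, so it suffices to compare expected counts at each $x$.

Fix $x$ and put
$$p=F_S(x),\qquad z=1-p,\qquad R=1-F_B(x)\ge rz .$$
Let $N\sim\mathrm{Bin}(k,p)$ count the costs that are at most $x$, and let $D\sim\mathrm{Bin}(m,R)$ count the values above $x$. The first best has $\min(D,N)$ pairs spanning $x$.

Let $H$ count the values that are at least $s^{(N+1)}$. Given the costs, $H\sim \mathrm{Bin}(m,h)$ for some $h\le R$, and every buyer counted by $H$ is also counted by $D$.

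**Lemma 2.1.** *Let $F_B\succeq_r F_S$. Conditional on $N=i<k$, we can couple $h$ with the maximum $V$ of $k-i$ independent uniform variables on $[0,1]$ so that $h\ge rzV$.*

*Proof.* Write the costs as $F_S^{-1}(1-Y_l)$ with $Y_l$ uniform. A cost exceeds $x$ exactly when $Y_l<z$. The largest of these $k-i$ variables has the form $zV$ and determines $s^{(i+1)}$. A fresh cost is at least $F_S^{-1}(1-zV)$ with probability at least $zV$. Taking left limits in the dominance inequality gives $h\ge rzV$. ∎

## 3 Upper Bound: $\max(2,\lceil 1/r\rceil)$ Sellers Suffice

### 3.1 Fallback Trade Reduction

Rank all agents by their reports. In a tie, buyers rank above sellers, and agents on the same side are ordered by index. The *efficient* agents are the buyers among the $k$ highest-ranked agents and the sellers outside that set. They form pairs $1,\dots,t$, where $t$ is the first-best trade size.

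**Definition 3.1 (FTR).** If $t=0$, nobody trades. Otherwise let $j$ be the number of efficient buyers who bid less than $s^{(t+1)}$. Pairs $1,\dots,t-1$ trade. Pair $t$ trades if and only if
$$j=0,\qquad\text{or}\qquad j\ge2\ \text{ and }\ b^{(t+1)}\ge s^{(t)} .$$
A trading buyer pays the infimum of the bids with which she would trade. A trading seller receives the supremum of the costs with which he would trade.

STR trades pair $t$ only when $j=0$, so FTR executes every trade of STR. On bids $(4,3,2)$ and costs $(0,1,5)$, STR trades one pair, while FTR trades two at price $2$.

**Lemma 3.2.** *FTR is admissible.*

*Proof.* If an efficient agent changes her report and remains efficient, the set of the $k$ highest-ranked agents is unchanged. Hence so are $t$, $b^{(t+1)}$ and $s^{(t+1)}$.

Suppose a trading buyer raises her bid. She remains efficient, and she trades unless she is now the lowest efficient buyer. In that case she was also the lowest before, so pair $t$ traded. The raise either leaves $j$ unchanged or makes it $0$, and she still trades.

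If a trading seller lowers his cost, then $j$ is unchanged and $s^{(t)}$ does not increase, so he still trades. The allocation is thus monotone, and threshold payments make it DSIC and IR.

For WBB, we find a price that lies between the two sides' thresholds.

- If $j=0$, take $\pi=s^{(t+1)}$. A trading buyer who moves below $\pi$ either stops being efficient or becomes the lowest efficient buyer with $j=1$. A trading seller who moves above $\pi$ stops being efficient.
- If $j\ge1$, take $\pi=\max(b^{(t+1)},s^{(t)})$. A trading buyer who moves below $\pi$ stops being efficient. A trading seller who moves above $\pi$ either stops being efficient or becomes the highest efficient seller, with cost above $b^{(t+1)}$ and with $j$ unchanged.

In every case the deviating agent does not trade. So trading buyers pay at least $\pi$, and trading sellers receive at most $\pi$. ∎

**Lemma 3.3.** *FTR cancels at most one efficient pair. If that pair spans $x$, then*
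$$1\le N\le D,\qquad H<N,\qquad\text{and either } H=N-1 \text{ or } D=N. \tag{3.1}$$

*Proof.* Only pair $t$ can be cancelled. If it is cancelled and spans $x$, then $s^{(t)}\le x<b^{(t)}<s^{(t+1)}$. Thus $N=t\le D$ and $H=t-j$. If $j=1$, then $H=N-1$. If $j\ge2$, then $b^{(t+1)}<s^{(t)}\le x$, so $D=N$. ∎

### 3.2 One Inequality for Each Rank

Let $m\ge n$, $c\ge\max(2,1/r)$ and $k=n+c$. Let $N_l$ count the costs at most $x$ among the first $l$ sellers, so that $N=N_k$. We must show that
$$\Delta:=\mathbb E[T_x]-\mathbb E[\min(D,N_n)]\ge0 .$$
If $p\in\{0,1\}$, Lemma 3.3 shows that no spanning pair of rank at most $n$ is cancelled, and so $\Delta\ge0$. Assume $0<p<1$ and put
$$q=\frac zc,\qquad \Lambda=\frac{(k-1)z}{c-1},\qquad w_i=\Pr[D\ge i]\quad(1\le i\le n),$$
with $w_i=0$ for $i>n$. Then $q\le1/2$ and $R\ge q$, and Lemma 2.1 gives $h\ge qV$.

For $i\le n$ and $h\in[0,R]$, define
$$\sigma_i(h)=\Pr\big[\,H\ge i,\ \text{or both } D>i \text{ and } H\le i-2\ \big|\ D\ge i\,\big],\qquad S_i=\mathbb E[\sigma_i(h)\mid N=i].$$
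The first probability is over the buyers only. By Lemma 3.3, pair $i$ spans $x$ and is cancelled with probability at most $w_i\Pr[N=i](1-S_i)$.

**Lemma 3.4.** *We have $\Delta\ge\sum_{i=1}^n w_i\Delta_i$, where*
$$\Delta_i=\Pr[N=i]\left(S_i-\frac{k-i}{k}\Big(1-\frac i\Lambda\Big)\right).$$

*Proof.* Discarding the ranks above $n$ gives
$$\Delta\ge\sum_{i=1}^n w_i\big(\Pr[N_k\ge i]-\Pr[N_n\ge i]\big)-\sum_{i=1}^n w_i\Pr[N=i](1-S_i).$$
Adding the sellers one at a time, the first sum equals $p\sum_{l=n}^{k-1}\mathbb E[w_{N_l+1}]$. Since $w$ is non-increasing, this is at least
$$p\,\mathbb E[w_{N_{k-1}+1}]+(c-1)p\,\mathbb E[w_{N_{k-2}+1}]=\sum_{i=1}^n w_i\Pr[N=i]\left(\frac ik+\frac{k-i}{k}\cdot\frac i\Lambda\right).$$
Subtracting the second sum proves the lemma. ∎

The next lemma is the main estimate. Its proof is in Appendix A.

**Lemma 3.5.** *Let $X\sim\mathrm{Bin}(n,q)$ and $1\le i\le n$.*

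*(a) $S_i\ge\frac{k-i}{k}\Pr[X\ge i]$.*

*(b) $\Delta_i\ge0$, except possibly when $c=2$ and $i=n\ge2$.*

### 3.3 Summing over Ranks

*Proof of Theorem 1.1.* Lemma 3.2 gives admissibility. By Lemmas 3.4 and 3.5, only the case $c=2$, $n\ge2$ remains. Here $\Lambda=(n+1)z$ and $z=2q$. We show that the first rank pays for the last.

By Lemma 3.5(a) and $(n+1)q(1-q)^n\le(\frac n{n+1})^n\le\frac49$,
$$\Delta_1\ge pz^n\big(1-2(n+1)q(1-q)^n\big)\ge \frac{pz^n}{9}.$$
Using only $S_n\ge0$,
$$\Delta_n\ge -p^nz\big(1-(n+1)p\big).$$
If $p\ge\frac1{n+1}$, both terms are nonnegative. Otherwise $p<1/3$, and
$$\Big(\frac pz\Big)^{n-1}\big(1-(n+1)p\big)\le\frac{p(1-3p)}{1-p}\le\frac19,$$
because $27p^2-10p+1>0$. Thus $\Delta_1+\Delta_n\ge0$. Since $w_1\ge w_n$ and $\Delta_1\ge0$, we obtain $\Delta\ge0$. Integrating over $x$ completes the proof. ∎

## 4 Tightness: Fewer Than $1/r$ Sellers Do Not Suffice

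### 4.1 A Limit on Hedging across Scales

Fix $y\in(0,1]$ and the reports of everyone except buyer 1 and seller 1. Suppose that all other buyers report $0$ and all other sellers report at least $y$. Let $x^B(b,s)$ and $x^S(b,s)$ be the trade probabilities of buyer 1 and seller 1 when they report $b$ and $s$.

Because the two sides trade equal amounts, subtracting a constant from every value and cost does not change the GFT of an allocation. Subtracting $s$ and $y$, respectively, gives for $0\le s<b\le y$
$$\mathrm{gft}(b,s)\le(b-s)\,x^B(b,s),\qquad \mathrm{gft}(y,s)\le(y-s)\,x^S(y,s).\tag{4.1}$$

**Lemma 4.1.** *Let $0\le s_l<b_l<y$ for $l=1,\dots,L$, with $y-s_{l+1}\ge2(y-s_l)$. Every admissible mechanism satisfies*
$$\sum_{l=1}^L\frac{y-b_l}{y-s_l}\,x^B(b_l,s_l)\le2 .$$

*Proof.* Put $d_l=y-s_l$ and $f_l=x^S(y,s_l)$. Write seller 1's utility at $(y,s_l)$ as $d_l\phi_l$, so $\phi_l\ge0$. At this profile buyer 1 could report $b_l$, so her utility is at least $(y-b_l)x^B(b_l,s_l)$. By (4.1), the two utilities sum to at most $d_lf_l$. Hence the $l$-th summand is at most $f_l-\phi_l$. In particular, $\phi_l\le f_l\le1$.

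A seller with cost $s_{l+1}$ could report $s_l$, so $d_{l+1}\phi_{l+1}\ge d_l\phi_l+(d_{l+1}-d_l)f_l$. This gives $\phi_{l+1}-\phi_l\ge\frac12(f_l-\phi_l)$. The sum is therefore at most $2(\phi_L-\phi_1)+(1-\phi_L)\le2$. ∎

### 4.2 A Cluster with Random Scales

*Proof of Theorem 1.2.* Let $k=c+1$. Fix $\varepsilon\in(0,1)$ and an integer $J\ge1+1/\varepsilon$.

**The support.** Choose an integer $L_1$ with $2^{-L_1}\le\varepsilon^2$, and set
$$L_{j+1}=\big\lceil 2^{L_1+\dots+L_j+2}/\varepsilon\big\rceil,\qquad L=L_1+\dots+L_J .$$
Let $Z_1=L_1$. For $2\le j\le J$, draw $Z_j$ independently and uniformly from $\{1,\dots,L_j\}$. Define
$$v_j=1-2^{\,Z_{j+1}+\dots+Z_J-L}\qquad(0\le j\le J).$$
Then $0\le v_0<\dots<v_J<1$ and $1-v_1\le\varepsilon^2(1-v_0)$. An agent at *level* $j$ has type $v_j$.

**The distributions.** A seller has level $0$ with probability $\varepsilon$. A buyer has level $1$ with probability $1-r$. With the remaining probability, the agent's level is uniform on $\{2,\dots,J\}$. Levels are independent of $Z=(Z_j)$.

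Every realization of $Z$ gives a pair $F_B\succeq_rF_S$. Indeed, below $v_1$ the buyer's tail is $1$, and from $v_1$ on it is $r/(1-\varepsilon)$ times the seller's tail. Moreover,
$$\mathrm{OPT}(1,1)\ge\varepsilon(v_1-v_0)\ge\varepsilon(1-\varepsilon^2)(1-v_0).\tag{4.2}$$

**The mechanism's GFT.** Let $G=\mathrm{gft}/(1-v_0)$, so $G\le1$. If no seller has level $0$, then $G\le\varepsilon^2$. At least two sellers have level $0$ with probability at most $k^2\varepsilon^2$. Exactly one does with probability at most $k\varepsilon$. Condition on this last event, and call that seller seller 1.

Consider first the event that the buyer's level is at least that of one of the other $c$ sellers. Her level must then lie in $\{2,\dots,J\}$, which has probability $r$. Given this, the $k$ levels involved are i.i.d., and she ties with some seller with probability at most $c\varepsilon$. By symmetry, the event has probability at most $r(c/k+c\varepsilon)$.

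Otherwise the buyer has some level $j\in\{1,\dots,J-1\}$, and the other $c$ sellers have levels above $j$. Fix all the levels and all coordinates of $Z$ except $Z_{j+1}$. This fixes $y=v_{j+1}$ and the other sellers' costs, which are at least $y$. Let $E=Z_1+\dots+Z_j$. When $Z_{j+1}=l$, the buyer and seller 1 have types $b_l$ and $s_l$ with
$$y-b_l=(2^l-1)(1-y),\qquad y-s_l=(2^{l+E}-1)(1-y).$$
Lemma 4.1 applies, and each of its weights is at least $2^{-E-1}$. By (4.1), the average of $G$ over $l$ is at most $2^{E+2}/L_{j+1}\le\varepsilon$.

Combining the cases,
$$\mathbb E[G]\le\varepsilon^2+k^2\varepsilon^2+k\varepsilon\Big(\frac{rc}k+c\varepsilon+\varepsilon\Big)\le\varepsilon(rc+3k^2\varepsilon).$$
The same bound holds conditionally on some realization of $Z$. For that realization, (4.2) gives
$$\frac{\mathrm{GFT}_M(1,k)}{\mathrm{OPT}(1,1)}\le\frac{rc+3k^2\varepsilon}{1-\varepsilon^2},$$
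which is at most $rc+\delta$ for small $\varepsilon$. ∎

### 4.3 The Exact Requirement of Seller Trade Reduction

*Proof of Theorem 1.3.* Since $c<1+1/r$, we can choose $p$ with $\frac r{1+r}<p<\frac1c$. A seller has cost $0$ with probability $p$, and cost $1$ otherwise. A buyer has value $1$ with probability $r(1-p)$, and value $1-n^{-2}$ otherwise. Then $F_B\succeq_rF_S$ and $\mathrm{OPT}(n,n)\ge np-1/n$.

In the augmented market, let $N$ count the sellers of cost $0$ and let $H'$ count the buyers of value $1$. If $H'<N$, STR trades at most $N-1$ pairs. Since $p>r(1-p)$, this event has probability $1-o(1)$ as $n\to\infty$. Therefore
$$\mathrm{GFT}_{\mathrm{STR}}(n,n+c)-\mathrm{OPT}(n,n)\le cp-1+o(1),$$
which is negative for large $n$. ∎

## 5 Extension to Balanced Markets of a Fixed Size

### 5.1 A Loss That Knowledge of the Prior Cannot Remove

Consider the following *three-point market*, with parameters $0<u\le p$ and $\varepsilon>0$, where $p+\varepsilon<1$.

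- A buyer has value $3$ with probability $u$, value $1$ with probability $\varepsilon$, and value $0$ otherwise.
- A seller has cost $0$ with probability $p$, cost $2$ with probability $\varepsilon$, and cost $3$ otherwise.

If $u\ge r$, then $F_B\succeq_rF_S$. Let $\pi_t$ be the probability that exactly $t$ buyers have value $3$, exactly $t$ sellers have cost $0$, and nobody has type $1$ or $2$.

**Lemma 5.1.** *In the three-point market, every admissible mechanism $M$ satisfies*
$$\mathrm{OPT}(m,k)-\mathrm{GFT}_M(m,k)\ge\frac{\varepsilon}{2p}\sum_{t\ge1}t\,\pi_t .$$

*Proof.* Take $M$ symmetric, and consider a profile counted by $\pi_t$. Let $\xi$ be the trade probability of a value-$3$ buyer who alone deviates to $1$. Let $\eta$ be that of a cost-$0$ seller who alone deviates to $2$. At the original profile, each such buyer has utility at least $2\xi$, and each such seller at least $2\eta$. Since $\mathrm{gft}\le3t$, we get $\xi+\eta\le3/2$.

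At each of the two deviation profiles, the first best is $3(t-1)+1$. The mechanism obtains at most $3(t-1)+\xi$ at the first and $3(t-1)+\eta$ at the second. Profiles of these two forms have probabilities $t\pi_t\varepsilon/u$ and $t\pi_t\varepsilon/p$. Together they contribute a loss of at least $t\pi_t\varepsilon/(2p)$. Sum over $t$. ∎

### 5.2 Recruiting Only Sellers

*Proof of Theorem 1.4.* Take the three-point market with $u=r$, $p=8r$ and $\varepsilon=1/(16n)$. The hypotheses give $r<10^{-4}$, $\varepsilon\le r/16$ and $k=n+c\le2n$.

In the original market, let $D\sim\mathrm{Bin}(n,r+\varepsilon)$ count the positive values and let $N\sim\mathrm{Bin}(n,p)$ count the zero costs. Put
$$g_t=\Pr[D=t]\Pr[N=t-1],\qquad g=\sum_tg_t>0 .$$
The odds $\omega_B=\frac{r+\varepsilon}{1-r-\varepsilon}$ and $\omega_S=\frac p{1-p}$ satisfy $\omega_B\le2r$ and $8r\le\omega_S\le16r$.

**Gain.** As a function of $l$, $\Pr[D-N=l]$ is proportional to $(\omega_B/\omega_S)^{l/2}\Pr[Y-Y'=l]$. Here $Y$ and $Y'$ are independent binomials with $n$ trials and odds $\sqrt{\omega_B\omega_S}$. The mass function of $Y-Y'$ is symmetric and log-concave, so it is non-increasing for $l\ge0$. Hence $\Pr[D>N]\le2g$.

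Recruits add nothing when $D\le N$. Otherwise a recruit adds at most $3$, and only if his cost is below $3$. Thus
$$\mathrm{OPT}(n,k)-\mathrm{OPT}(n,n)\le3c(p+\varepsilon)\cdot2g\le54\,cr\,g .$$

**Loss.** In the augmented market,
$$\frac{t\pi_t}p=k\binom nt r^t(1-r-\varepsilon)^{n-t}\binom{k-1}{t-1}p^{t-1}(1-p-\varepsilon)^{k-t}.$$
Comparing this with $g_t$ factor by factor,
$$\frac{t\pi_t}p\ge k\,g_t\,e^{-t\varepsilon/r}(1-p)^c(1-2\varepsilon)^k\ge\tfrac38\,n\,g_t\,e^{-t\varepsilon/r}.$$

We have $(t+1)t\,g_{t+1}\le n^2\omega_B\omega_S\,g_t\le(8nr)^2g_t$. Under the weights $g_t/g$, the mean of $t(t-1)$ is therefore at most $(8nr)^2$, and the mean of $t$ is at most $1+8nr\le9nr$. Jensen's inequality gives $\sum_tg_te^{-t\varepsilon/r}\ge e^{-9/16}g\ge g/2$.

By Lemma 5.1, every admissible mechanism loses at least $3g/512$. This exceeds $54\,cr\,g$. ∎

### 5.3 Recruiting Both Sides

All implied constants below are absolute, and $k=n+c$. The minimum in Theorem 1.5 equals its first argument when $nr\le1$ and its second when $nr\ge1$.

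*Proof of Theorem 1.5, lower bound.* Suppose that $M$ succeeds with $c\ge1$ recruits per side.

**Step 1.** Let $\theta=\max(r,1/n)$. We show that $c=\Omega(n^{-1/2}\theta^{-3/2})$. This is immediate if $\theta>1/4$ or $c>n$. Otherwise take the three-point market with $u=p=\theta$ and $\varepsilon=1/(8k)$. The recruits raise the first best by at most $6c(\theta+\varepsilon)\le12c\theta$.

Here $\pi_t=(1-\varepsilon)^{2k}\Pr[Y=t]^2$, where $Y$ is binomial with mean $a=k\theta/(1-\varepsilon)\ge1$. Consider the integers $t\ge1$ with $|t-a|\le2\sqrt a$. There are at most $5\sqrt a$ of them, and each is at least $a/16$. By Chebyshev's inequality, they carry mass at least $3/4-1/e>1/3$. Cauchy–Schwarz now gives $\sum_t t\pi_t=\Omega(\sqrt a)$.

By Lemma 5.1 the loss is $\Omega((k\theta)^{-1/2})$. Since $k\le 2n$, the claim follows. This settles the case $nr\ge1$. For $nr<1$ it gives $c=\Omega(n)$, and hence $c=\Omega(k)$.

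**Step 2.** For $nr<1$ it remains to show that $k=\Omega(n^{4/5}r^{-1/5})$. This is clear if $kr\ge1$. Otherwise put $R=\sqrt{r/k}$, so that $r<R<1/k$.

Apply Lemma 4.1 with $y=1$, all other sellers at $1$, $s_l=1-2^{l-L}$ and $b_l=(1+s_l)/2$. For large $L$, it gives $s\in[0,1)$ and $b=(1+s)/2$ with $x^B(b,s)\le kr/4$.

Let a seller have cost $s$ with probability $p=r/4$, and cost $1$ otherwise. Let a buyer have value $1$, $b$ or $0$ with probabilities $r$, $R-r$ and $1-R$. Then $F_B\succeq_rF_S$ and
$$\mathrm{OPT}(n,n)\ge\frac{1-s}2\cdot\frac{np}2\cdot\frac{nR}2 .$$

Profiles with two or more sellers of cost $s$ contribute at most $(1-s)k^2p^2$ to the GFT of $M$. With one such seller, a positive GFT requires a buyer of value $1$, or two positive buyers, or a single positive buyer of value $b$. Using (4.1) in the last case,
$$\frac{\mathrm{GFT}_M(k,k)}{1-s}\le k^2p^2+kp\Big(kr+\frac{k^2R^2}2+\frac{kr}4\Big)=2k^2pr .$$
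Success therefore requires $k^{5/2}\ge n^2/(16\sqrt r)$. ∎

The upper bound uses two estimates, proved in Appendix B. Both concern a market with $k$ traders per side and $F_B\succeq_rF_S$, in the notation of Section 2.2.

**Lemma 5.2.** *There is an absolute constant $C$ with the following property. Suppose that $k\ge C\max(n,n^{4/5}r^{-1/5})$, and run STR or BTR according to a fair coin. Then $\mathbb E[T_x]\ge\min(np,\,nR,\,n^2pR)$ for every $x$.*

**Lemma 5.3.** *There is an absolute constant $C$ such that, for every $x$, event (3.1) has probability at most $C\big((kr)^{-3/2}+k^{-1}\big)\,\mathbb E[\min(D,N)]$.*

*Proof of Theorem 1.5, upper bound.* Let $D_n$ and $N_n$ be the counts in the original market.

Suppose $nr\le1$, so that $n\le n^{4/5}r^{-1/5}$. The quantity $\min(D_n,N_n)$ is at most each of $N_n$, $D_n$ and $D_nN_n$. By Lemma 5.2, $O(n^{4/5}r^{-1/5})$ recruits per side suffice.

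Suppose $nr\ge1$, and run FTR. Given $(D,N)$, the original counts have means $nD/k$ and $nN/k$. Hence $\mathbb E[\min(D_n,N_n)]\le(1-c/k)\,\mathbb E[\min(D,N)]$. By Lemmas 3.3 and 5.3, any $c\ge C(n^{-1/2}r^{-3/2}+1)$ suffices. ∎

## A Omitted Proofs from Section 3

### A.1 Two Binomial Inequalities

**Lemma A.1.** *Let $Y\sim\mathrm{Bin}(M,u)$. If $1\le l\le M-1$, then $\Pr[Y=l]\le1/2$. If $2\le l\le M-2$, then $\Pr[Y=l]\le3/7$.*

*Proof.* By AM–GM,
$$\Pr[Y=l-1]+\Pr[Y=l+1]\ge2\sqrt{\tfrac{l}{l+1}\cdot\tfrac{M-l}{M-l+1}}\ \Pr[Y=l].$$
The coefficient is at least $1$ in the first case and at least $4/3$ in the second. The three probabilities sum to at most $1$. ∎

**Lemma A.2.** *If $q\le1/2$ and $1\le i\le(n+1)q$, then $\Pr[\mathrm{Bin}(n,q)<i]\le\frac{i}{2(n+1)q}$.*

*Proof.* Let $P_l$ be the mass function of $\mathrm{Bin}(n,u)$, and put $g(u)=u\sum_{l<i}P_l$. Then $g'(u)=\sum_{l<i}P_l-iP_i$. For $u\ge u_0:=i/(n+1)$ we have $P_0\le\dots\le P_i$, so $g'(u)\le0$. Hence $g(q)\le g(u_0)$.

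Take $u=u_0$ and $d=n+1-i\ge i$. Then $P_i=P_{i-1}$, and for $1\le l<i$,
$$\frac{P_{i+l}}{P_{i+l-1}}\cdot\frac{P_{i-l}}{P_{i-l-1}}=\frac{i^2(d^2-l^2)}{d^2(i^2-l^2)}\ge1 .$$
By induction, $P_{i+l}\ge P_{i-1-l}$ for $0\le l<i$. So $g(u_0)\le u_0/2$. ∎

### A.2 Proof of Lemma 3.5

Within $\{D\ge i\}$, call the event defining $\sigma_i$ *success* and its complement *failure*.

For $v\in[0,1]$, we can pass from $h=q$ to $h=vq$ by keeping each buyer counted by $H$ with probability $v$, leaving $D$ unchanged. A success with $H\ge i$ survives with probability at least $v^i$, and a success with $H\le i-2$ always survives. So $\sigma_i(vq)\ge v^i\sigma_i(q)$. Since $h\ge qV$ and $\mathbb E[V^i]=(k-i)/k$,
$$S_i\ge\frac{k-i}k\,\min_{q\le h\le R}\sigma_i(h).\tag{A.1}$$
For $h\ge q$ we have $\sigma_i(h)\ge\Pr[H\ge i]\ge\Pr[X\ge i]$. This proves (a).

For (b), we may assume $\Lambda>i$. Define
$$\nu=(n+1)q,\qquad d=n+1-i,\qquad A=\frac\Lambda i-1>0,\qquad \rho=\frac{\Pr[X=i]}{\Pr[X=i-1]}=\frac{dq}{i(1-q)} .$$
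We must show that $S_i\ge\frac{k-i}k\,\tau$, where $\tau=1-i/\Lambda=A/(1+A)$. Note that
$$\Lambda=\frac{c\nu+(c-2)z}{c-1}\le2\max(\nu,1).\tag{A.2}$$

**Case 1: $i\le\nu$.** Lemma A.2 and (A.2) give $\Pr[X<i]\le i/(2\nu)\le i/\Lambda$. Now apply (a).

From now on $i>\nu$, which is equivalent to $\rho<1$.

**Case 2: $i=1$.** A direct calculation gives $A-\rho=(1-z)\big(\frac\rho{c-1}-1\big)\le0$. Thus $\Pr[X\ge1]\ge A\Pr[X=0]$, so $\Pr[X\ge1]\ge\tau$. Again apply (a).

In the remaining cases $\Lambda>i\ge2$, so (A.2) gives $\Lambda\le2\nu$. Since $\nu/i=\rho+q(1-\rho)$ and $q\le1/2$,
$$A\le2\rho+2q(1-\rho)-1\le\rho .\tag{A.3}$$
Put
$$\alpha=\frac{(d-1)i}{d(i+1)},\qquad \beta=\frac{d(i-1)}{(d+1)i}.$$
The probabilities that $X$ equals $i-2$, $i-1$, $i$ and $i+1$ are then proportional to $\beta/\rho$, $1$, $\rho$ and $\alpha\rho^2$.

**Case 3: $2\le i\le d$.** Fix $h\in[q,R]$. By (A.1), it suffices to show that success is at least $A$ times as likely as failure. If $h=1$ there is no failure, so let $h<1$. Note that $m>i$.

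First consider the failures with $D=i$ and $H=l\le i-3$. They have probability zero if $R=1$. Otherwise,
$$\Pr[H=l+1,\ D=i+1]=\frac{(m-i)h}{(l+1)(1-R)}\,\Pr[H=l,\ D=i].$$
The factor is at least $\frac{(d-1)q}{(i-2)(1-q)}\ge\rho\ge A$. The events on the left are disjoint successes with $H\le i-2$, and they account for these failures.

The other failures have $H=i-1$, or have $H=i-2$ and $D=i$. Given $H=i-2$, the variable $D-H$ is binomial with at least three trials. By Lemma A.1, it equals $2$ with probability at most $1/2$. It therefore suffices to prove
$$\Pr[H=i]+\Pr[H=i+1]\ge A\big(\Pr[H=i-1]+\tfrac12\Pr[H=i-2]\big).$$
Each ratio $\Pr[H=l+1]/\Pr[H=l]$ is at least the corresponding ratio for $X$. So this follows from
$$(\rho-A)+\alpha\rho^2\ge\frac{\beta A}{2\rho}.$$

We have $\beta\le1$, and $d\ge i$ gives $\alpha\ge\beta$. It is thus enough to show $\rho-A+\rho^2\ge A/(2\rho)$, that is,
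$$2\rho^2(1+\rho)\ge A(2\rho+1).$$
From $d\ge i$ we also get $q\le\rho/(1+\rho)$. Then (A.3) gives $A\le(3\rho-1)/(1+\rho)$, and in particular $\rho>1/3$. With $s=\rho-\frac12>-\frac16$,
$$2\rho^2(1+\rho)^2-(3\rho-1)(2\rho+1)=2\big(s-\tfrac14\big)^2+s^2(3+8s+2s^2)\ge0 ,$$
as required.

**Case 4: $i>d$.** If $c\ge3$, then $\Lambda\le1+n/2\le i$, contrary to our assumption. So $c=2$ and $k-i=d+1$. The value $d=1$ is the exception in the statement. We may therefore assume $2\le d\le i-1$.

Let $\theta=q/R\in(0,1]$ and $\gamma=\Pr[D=i\mid D\ge i]$. Given $D$, we have $H\sim\mathrm{Bin}(D,h/R)$. If $D=i$, success has probability at least $(\theta V)^i$. If $D>i$, failure means $H=i-1$, which has probability at most $3/7$ by Lemma A.1. Therefore
$$\frac k{k-i}\,S_i\ge\gamma\theta^i+(1-\gamma)B,\qquad B:=\frac{4(d+i+1)}{7(d+1)}>1 .$$

Comparing $\Pr[D=i+1]$ with $\Pr[D=i]$ gives $1-\gamma\ge\gamma\alpha\rho/\theta$. By (A.3), $\rho\ge\tau/(1-\tau)$ and $\tau<1/2$. Since $B>1$, it follows that $\rho(B-\tau)\ge\tau B$. Consequently,
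$$\frac k{k-i}\,S_i-\tau\ \ge\ \gamma(\theta^i-\tau)+(1-\gamma)(B-\tau)\ \ge\ \gamma\tau\Big(2\theta^i+\frac{\alpha B}\theta-1\Big).$$

Write $\alpha B=\frac i{i+1}Q$, where $Q=\frac{4(d-1)(d+i+1)}{7d(d+1)}$. Applying AM–GM to $2\theta^i$ and $i$ copies of $\frac Q{(i+1)\theta}$ gives
$$2\theta^i+\frac{\alpha B}\theta\ge\big(2(i+1)Q^i\big)^{1/(i+1)} .$$

We claim that $Q\ge\frac{i-1}{i+1}$. Equivalently, the quadratic
$$4(i+1)(d-1)(d+i+1)-7(i-1)d(d+1)$$
is nonnegative for $2\le d\le i-1$. At the endpoints it equals $4i^2-26i+54$ and $i(i^2+6i-23)$, which are positive for $i\ge3$. It is concave in $d$ for $i\ge4$, and for $i=3$ the endpoints coincide. This proves the claim.

Finally, $(\frac{i-1}{i+1})^i$ increases with $i$ and equals $1/8$ at $i=3$. So $2(i+1)Q^i\ge1$, which completes the proof. ∎

## B Omitted Proofs from Section 5

**Lemma B.1.** *If $Y$ and $Y'$ are independent binomials with means $a\ge2$ and $a'$, then $\mathbb E[\min((Y-1)^+,Y')]\ge\min(a,a')/12$.*

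*Proof.* A binomial with mean $a$ is at least $\lfloor a\rfloor$ with probability at least $1/2$ [KB80]. Put $L=\lfloor a\rfloor-1\ge a/3$. Since $\min(L,Y')\ge L(1-(1-1/L)^{Y'})$,
$$\mathbb E[\min(L,Y')]\ge L(1-e^{-a'/L})\ge\tfrac12\min(L,a').$$
Multiplying the two bounds proves the lemma. ∎

*Proof of Lemma 5.2.* STR trades at least $\min(D,(N-1)^+)$ pairs spanning $x$, and BTR trades at least $\min((D-1)^+,N)$. If $kp\ge2$ or $kR\ge2$, Lemma B.1 gives $\mathbb E[T_x]\ge k\min(p,R)/24$. This suffices once $C\ge24$.

Otherwise $p,R<2/k\le1/12$, and $kr\le kR/z<3$. In this range, $\Pr[N=1]=\Omega(kp)$ and $\Pr[D=2]=\Omega(k^2R^2)$. Given $N=1$, Lemma 2.1 shows that $h\ge r/2$ with probability at least $1/2$. So $\Pr[H\ge1\mid N=1]=\Omega(kr)$.

When $N=1$, STR trades a spanning pair if $H\ge1$, and BTR does so if $D=2$. By AM–GM,
$$\mathbb E[T_x]=\Omega\big(kp\,(kr+k^2R^2)\big)=\Omega\big(k^{5/2}\sqrt r\,pR\big).$$
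This is at least $n^2pR$ when $C$ is large enough. ∎

*Proof of Lemma 5.3.* Let $K=kr$ and $\mu=\mathbb E[\min(D,N)]$. Event (3.1) implies $\min(D,N)\ge1$, so its probability is at most $\mu$. We may therefore assume $K\ge4$.

Suppose $p\ge1/2$. Lemma B.1 gives $\mu\ge kR/24$. If $R\ge1/4$, then $1=O(\mu/k)$ and we are done. If $R<1/4$, a union bound over the buyers and Hoeffding's inequality give
$$\Pr[D\ge N\ge1]\le kR\,\Pr[\mathrm{Bin}(k-1,R)+1\ge N]=O\big(e^{-\Omega(k)}\big)\,\mu=O(\mu/k).$$

Suppose $p<1/2$. Then $kR\ge K/2\ge2$, so $\mu\ge\min(kp,K)/24$. Use the uniform variables $Y_l$ from the proof of Lemma 2.1. Call the seller profile *typical* if $N\le3k/4$ and some $Y_l$ lies in $[1/4,1/2]$. On a typical profile, $h\ge r/4$. We split event (3.1) into three parts.

- *The profile is not typical.* Event (3.1) requires a seller of cost at most $x$. A union bound over that seller and Hoeffding's inequality bound the probability by $kp\cdot O(e^{-\Omega(k)})$. This is $O(\mu/k)$, because $\mu\ge p/24$.
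- *The profile is typical and $1\le N\le K/8$.* This has probability at most $\min(kp,1)=O(\mu)$. Event (3.1) then requires $H<K/8$, although $H$ has mean at least $K/4$. By the Chernoff bound, this part has probability $O(\mu e^{-K/32})$.
- *The profile is typical and $N>K/8$.* By Markov's inequality, this has probability at most $\min(1,8kp/K)=O(\mu/K)$. Stirling's formula gives $\Pr[\mathrm{Bin}(k,u)=l]=O((l+1)^{-1/2})$ for all $u$ and all $l\le3k/4$. Given the sellers, each of the events $D=N$ and $H=N-1$ thus has probability $O(K^{-1/2})$. This part has probability $O(\mu K^{-3/2})$.

Adding the three parts proves the lemma. ∎
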